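\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Soln}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Arg}{Arg}

\title{Tail bounds for stochastic solution paths:\\ lower bounds in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a global error bound with constant $\tau$, sampled proximal-gradient methods reduce the objective gap linearly with overwhelming probability. We ask how well the computed point itself can concentrate. If the gradient is Lipschitz and its noise is bounded, then for small $\eta$, $\eta^{-O(\tau^2)}$ samples suffice to land within $\eta$ of the limit of the deterministic path. Without convexity little more is possible, even in fixed dimension. For each even $n\ge18$ and all large $\tau$ we construct a family of problems in $\R^n$, with two unknown parameters, on which every estimator needs $\Omega(\eta^{-\alpha})$ samples to land within $\eta\le\tau^{-2}$ of a nonrandom solution with probability $9/10$. Here $\alpha=c_n\tau^{2-8/(n-10)}$. In dimension $O(\log\tau)$ the exponent reaches the optimal order $\tau^2$.
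\end{abstract}

\noindent\textbf{Key words.} stochastic approximation, error bound, tail bound, reproducibility, solenoid

\noindent\textbf{AMS subject classifications.} 90C15, 90C26, 90C31

\section{Introduction}

Two runs of a stochastic method can both be nearly optimal and still return different answers. This matters whenever the solution is not unique and the point itself, and not only its value, will be used. We study how many samples are needed before the answer stops depending on the run.

Consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\quad h(x):=f(x)+g(x),
\end{equation}
where $f$ is smooth and $g$ is proper, closed and convex, and the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=\prox_g\bigl(x_k-\nabla f(x_k)-e_k\bigr)
\end{equation}
with random errors $e_k$. Put $\pi_k=h(x_k)-\min h$. Friedlander and Goh \cite{FG} set out to bound the probability that this iteration strays from its deterministic counterpart. They assume a global error bound with constant $\tau$, and their hypotheses allow $f$ to be nonconvex. They obtain exponential tails for $\pi_k-\rho^k\pi_0$, where $\rho<1$ is a worst-case rate. Thus their comparison is with an upper envelope of the deterministic objective values. Our question is how far such bounds can be strengthened to a comparison with the deterministic path itself, or with any other nonrandom solution.

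In \S\ref{sec:upper} we show that, with $N$ sampled gradients with bounded noise, \eqref{eq:iter} returns a point $\tilde x$ such that
\begin{equation}\label{eq:introup}
\Pr(\|\tilde x-\hat x_\infty\|>\eta)\le2\exp\bigl(-N(\eta/\tau)^{C\tau^2}\bigr),\qquad 0<\eta\le1/2,
\end{equation}
where $\hat x_\infty$ is the limit of the deterministic path. For convex $f$ the power of $\eta$ is essentially $2$. One might blame the power $\tau^2$ on the method, or on high dimension. Our main result, Theorem~\ref{th:main}, shows that neither is responsible. For large $\tau$ it gives a nonconvex family with $g\equiv0$ on which, for every estimator $\tilde x$ and every assignment of a solution $x^*$ to each problem, the worst case satisfies
\begin{equation}\label{eq:introlow}
\Pr(\|\tilde x-x^*\|>\eta)\ge\tfrac14\exp(-N\eta^{\alpha})\qquad\text{for all $N$ and all $0<\eta\le\tau^{-2}$},
\end{equation}
where
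\[
\alpha=c_n\tau^{2-8/(n-10)}\quad\text{for even $n\ge18$},\qquad
\alpha=c\tau^2\quad\text{for $n\ge C\log\tau$}.
\]
In $\R^{18}$, for example, accuracy $\tau^{-2}$ costs exponentially many samples in $\tau$. The estimator may use unlimited computation, and it knows everything except the biases of four coins.

The exponent $\alpha$ can be arbitrarily large compared with $n$. The length of the solution set cannot explain this, because a connected subset of a fixed ball in $\R^n$ can be crossed in $O(\eta^{-n})$ steps of length $\eta$. We use area counted with multiplicity. The solution set built in \S\ref{sec:constr} contains a loop, and a surface that spans this loop inside the set must cover certain small regions exponentially many times. We count these coverings in \S\ref{sec:wind} and deduce \eqref{eq:introlow} in \S\ref{sec:lower}.

\subsection{Assumptions and notation}

Throughout, the solution set $\Soln$ of \eqref{eq:prob} is nonempty, and for some $\tau\ge1$ and all $x,y$,
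\begin{equation}\label{eq:ass}
\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|,\qquad
\dist(x,\Soln)\le\tau\|x-\prox_g(x-\nabla f(x))\|,\qquad \pi_0\le1 .
\end{equation}
These are the assumptions of \cite{FG} after rescaling $h$ and $x$. If $g\equiv0$, the error bound reads $\dist(x,\Soln)\le\tau\|\nabla f(x)\|$. We write $\hat x_k$ and $\hat\pi_k$ for the iterates and gaps obtained from $x_0$ with $e_k\equiv0$.

In a \emph{sampled problem}, $f=\Ex F(\cdot,Z)$, $\nabla f=\Ex\nabla F(\cdot,Z)$, and $\|\nabla F(x,Z)-\nabla f(x)\|\le1$ for all $x$ and $Z$. An \emph{estimator} is any measurable, possibly randomized, function of $N$ independent copies of $Z$. It may depend on $F$, $g$, $x_0$ and the target accuracy, but not on the law of $Z$. This covers stochastic approximation, and sample-average approximation with any tie-breaking rule.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We identify $\Cx$ with $\R^2$ and put $a_+=\max\{a,0\}$.

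\subsection{Existing analysis}

Error bounds enter the analysis of descent methods through Luo and Tseng \cite{LT}, and growing sample sizes are analyzed in expectation by Friedlander and Schmidt \cite{FS} and by Byrd, Chin, Nocedal, and Wu \cite{BCNW}. Tail estimates later than \cite{FG} include large-deviation bounds for strongly convex problems \cite{BJK}, for stationarity in nonconvex problems \cite{ABJKS}, and an optimal failure exponent for a subgradient method \cite{vP}. In those results the minimizer is unique, or it does not matter which solution is reached.

The closest work is that of Ahn et al.\ \cite{Ahn}, who determine the smallest achievable deviation between two independent runs for several classes of convex problems; see also \cite{HP} for high-probability guarantees. Their rates have fixed polynomial exponents. Corollary~\ref{co:runs} shows that no fixed exponent is possible when convexity is replaced by an error bound, even in a fixed dimension. Under the Polyak--\L ojasiewicz (P\L) inequality, Charles and Papailiopoulos \cite{CP} prove uniform stability by assuming that minimizers for neighboring data sets are chosen compatibly. Boumal, Criscitiello, and Rebjock \cite{BCR} show that for a $C^\infty$ globally P\L\ function the limit of gradient flow depends smoothly on the starting point. Our functions satisfy the P\L\ inequality, but have only the smoothness in \eqref{eq:ass}. We know of no earlier lower bound for all estimators, in fixed dimension, whose exponent grows with $\tau$.

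Several ingredients are borrowed. The upper bound is a routine balance between linear convergence and the growth of perturbations, the latter estimated as in \cite{HRS}. Topological obstructions to replicability appear in \cite{CMY,DPVV}. The doubling map is Smale's solenoid \cite{Smale}, and repeated doubling is the source of the exponential filling area in Baumslag--Solitar groups \cite{Gersten}. We also use a multiscale helix in the manner of Assouad \cite{Assouad}, and the regularization of Lasry and Lions \cite{LL}. The new step is to realize this geometry as the solution set of a function with a global error bound, with nearly $\tau^2$ doublings for each halving of the scale.

\section{Deviation from the deterministic path}\label{sec:upper}

We begin with a pathwise estimate for
\[
D:=\sup_k\max\{\|x_k-\hat x_k\|,\ |\pi_k-\hat\pi_k|\}
\qquad\text{in terms of}\qquad E:=\sum_k\|e_k\| .
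\]

\begin{lemma}\label{le:path}
The iterates $\hat x_k$ converge to some $\hat x_\infty\in\Soln$, and with $q=1-1/(18\tau^2)$,
\begin{equation}\label{eq:two}
\|\hat x_k-\hat x_\infty\|\le36\tau^2q^k,\qquad \|x_k-\hat x_k\|\le2^kE .
\end{equation}
If $E\le1$, then $D\le152\tau^2E^{1/(25\tau^2)}$.
\end{lemma}

\begin{proof}
Put $s_k=\|x_{k+1}-x_k\|$. Strong convexity of the proximal subproblem and smoothness of $f$ give, for all $y$,
\[
h(x_{k+1})\le h(y)+\|y-x_k\|^2+\langle e_k,y-x_{k+1}\rangle-\tfrac12\|y-x_{k+1}\|^2 .
\]
Take $y=x_k$, and then take $y$ to be a solution nearest to $x_k$:
\[
\pi_{k+1}\le\pi_k-\tfrac14s_k^2+\|e_k\|^2,\qquad
\pi_{k+1}\le\dist(x_k,\Soln)^2+\tfrac12\|e_k\|^2 .
\]
Since $\dist(x_k,\Soln)\le\tau(s_k+\|e_k\|)$, we get $(1+8\tau^2)\pi_{k+1}\le8\tau^2\pi_k+(10\tau^2+\frac12)\|e_k\|^2$. This is the recursion of \cite[Lemma 2.1]{FG} with other constants. Hence $\sqrt{\pi_{k+1}}\le q\sqrt{\pi_k}+2\|e_k\|$ and $s_k\le2\sqrt{\pi_k}+2\|e_k\|$, and so
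\begin{equation}\label{eq:len}
\sqrt{\pi_k}\le q^k+2E,\qquad \sum_{j\ge k}s_j\le36\tau^2q^k+74\tau^2E .
\end{equation}
With $E=0$ this gives the claims about $\hat x_k$. The second bound in \eqref{eq:two} follows from $\|x_{k+1}-\hat x_{k+1}\|\le2\|x_k-\hat x_k\|+\|e_k\|$.

Let $0<E\le1$, $K=\lfloor\frac12\log_2(1/E)\rfloor$, and $\epsilon=E^{1/(25\tau^2)}$. Then $2^KE\le\epsilon$ and $q^{K+1}\le\epsilon$. By \eqref{eq:two} and \eqref{eq:len}, for all $k$,
\[
\|x_k-\hat x_k\|\le2^KE+72\tau^2q^K+74\tau^2E\le152\tau^2\epsilon .
\]
For $k>K$ both gaps lie in $[0,9\epsilon^2]$. For $1\le k\le K$, the optimality condition for $x_k$ provides an element of $\nabla f(x_k)+\partial g(x_k)$ of norm at most $2s_{k-1}+\|e_{k-1}\|\le17$. Thus $h(x_k)-h(y)\le17\|x_k-y\|+\frac12\|x_k-y\|^2$ for all $y$, and likewise for $\hat x_k$. This gives $|\pi_k-\hat\pi_k|\le18\epsilon$.
\end{proof}

\begin{theorem}[Tail bound for the whole path]\label{th:upper}
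Suppose that $\Ex\exp(\|e_k\|^2/U_k)\le2$ for all $k$, where $U_k=U\beta^k$ and $0<\beta<1$. Then for $0<\eta\le1$,
\[
\Pr(D\ge\eta)\le2\exp\left[-\frac{(1-\sqrt\beta)^2}{U}\Bigl(\frac{\eta}{152\tau^2}\Bigr)^{50\tau^2}\right].
\]
\end{theorem}

\begin{proof}
Let $A=\sum_k\sqrt{U_k}$. Jensen's inequality with weights $\sqrt{U_k}/A$ gives $\Ex\exp(E^2/A^2)\le2$. Therefore
\begin{equation}\label{eq:Etail}
\Pr(E\ge t)\le2\exp(-t^2/A^2).
\end{equation}
Now apply Lemma~\ref{le:path}.
\end{proof}

\begin{corollary}[Sampled problems]\label{co:upper}
For each $N$ and $0<\eta\le1/2$, iteration \eqref{eq:iter}, with a number of steps and a sample size that depend only on $N$, $\eta$ and $\tau$, satisfies \eqref{eq:introup} on every sampled problem.
\end{corollary}

\begin{proof}
Let $K=\lceil18\tau^2\log(72\tau^2/\eta)\rceil$. If $N\ge K$, take $K$ steps with $m=\lfloor N/K\rfloor$ fresh samples each. Integrating the bound in Theorem~\ref{th:pinelis} gives $\Ex\exp(m\|e_k\|^2/6)\le2$, so \eqref{eq:Etail} holds with $A=K\sqrt{6/m}$. By \eqref{eq:two},
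\[
\Pr(\|x_K-\hat x_\infty\|>\eta)\le\Pr(2^KE>\eta/2)\le2\exp\bigl(-N\eta^24^{-K}/(48K^3)\bigr).
\]
If $N<K$, the right-hand side exceeds $1$. Finally, $K\le C\tau^2\log(\tau/\eta)$.
\end{proof}

If $f$ is convex, the exact step is nonexpansive and $\|x_k-\hat x_k\|\le E$. In general the order of the exponent in Theorem~\ref{th:upper} is correct for \eqref{eq:iter}, even in the plane and even for objective values.

\begin{example}[Falling off a ridge]\label{ex:ridge}
Fix a smooth, even, $2\pi$-periodic function $P\ge0$ with $|P|,|P'|,|P''|\le1/4$. Require that $P''(0)<0$, that $P'<0$ on $(0,1)$, that $P'(1)=0<P(1)$, and that the only zero in a period be at $\pi$, with $P''(\pi)>0$. For an integer $m\ge1$, let $g\equiv0$ and, in polar coordinates, $f=\frac12(r/m)^2P(m\theta)$. In the polar frame the gradient is $(rP/m^2,\ rP'/2m)$, and the Hessian has entries $P/m^2$, $P'/2m$ and $P/m^2+P''/2$. Also, $P+|P'|$ is at least a constant times the distance to the zeros of $P$. So \eqref{eq:ass} holds with $\tau=Cm$ and $x_0=(m,0)$. The deterministic path stays on the axis, with $\hat r_k=m(1-P(0)/m^2)^k$.

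Let $e_0=(0,\pm\delta)$ with a fair sign, where $0<\delta\le1/4$, and let all later errors vanish. Theorem~\ref{th:upper} applies with $U=2\delta^2$. Put $\phi_k=m|\theta_k|$. Then $\delta/2\le\phi_1\le2\delta$, and while $\phi_k\in[0,1]$ and $k\ge1$,
\[
\tfrac14|P'(\phi_k)|\le\phi_{k+1}-\phi_k\le|P'(\phi_k)|\le1-\phi_k,\qquad r_{k+1}\ge r_k\bigl(1-P(\phi_k)/m^2\bigr).
\]
So $\phi_k$ increases within $[0,1]$ and passes $1/2$ after $O(\log(1/\delta))$ steps. The ratio $r_k/\hat r_k\ge1$ never decreases, and from then on it gains a factor $1+c/m^2$ per step. After $O(m^2)$ further steps, $\pi_k\ge2\hat\pi_k$. At this $k$, with probability one, $\pi_k-\hat\pi_k\ge\hat\pi_k\ge cU^{C/\tau^2}$.
\end{example}

The example says nothing about other methods, which could simply return the origin. The rest of the paper removes every such option.

\section{A solution set with exponential winding}\label{sec:constr}

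We first build nonsmooth functions and then regularize them. An \emph{envelope} is a pointwise minimum $\Psi=\min_iE_i$ of nonnegative functions with $1$-Lipschitz gradients. We require $E_i(x)$ and $\nabla E_i(x)$ to be jointly continuous in $(i,x)$, and the minimum to be attained in a compact set of indices when $x$ is bounded. A member $E_i$ is \emph{active} at $x$ if it attains the minimum. We write $\partial\Psi(x)$ for the convex hull of the active gradients.

\subsection{A doubling flow}

Let $B\subset\Cx^2$ be the closed ball of radius $3$. Let $T$ be the closed $\frac12$-neighborhood of the circle $O=\{(e^{i\theta},0)\}$. For $z\in T$, let $\arg z$ be the argument of its first coordinate. Given a vector field $X=(1,\xi(t,z))$ on $\R\times\Cx^2$, a point $p=(t,z)$ and an integer $j$, let $(j,z_j(p))$ be the point at time $j$ on the trajectory through $p$. We write $XW$ for the derivative of a function $W$ along $X$.

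\begin{lemma}[Doubling flow]\label{le:flow}
There are a smooth field $X=(1,\xi)$, with $\xi=0$ for $z\notin B$, and a function $W:\R\times\Cx^2\to[0,8]$ with Lipschitz gradient, both $1$-periodic in $t$, such that the following hold with $\Kc=W^{-1}(0)$.
\begin{enumerate}
\item[(a)] $\Kc$ lies in $\R\times B$ and contains the forward trajectories of $\{0\}\times T$.
\item[(b)] If $W(p)\le2$, then $XW(p)\le-c\sqrt{W(p)}$, and the forward trajectory of $p$ meets $\Kc$ within distance $C\sqrt{W(p)}$ of $p$.
\item[(c)] If $p=(t,z)\in\Kc$ and $j\ge t+2$, then $z_j(p)\in T$. There is a continuous $\omega:T\to\R$ such that $z_j\in T$ implies $z_{j+1}\in T$ and
\begin{equation}\label{eq:double}
\arg z_{j+1}=2\arg z_j+\omega(z_j)\pmod{2\pi}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The curves $\theta\mapsto((1-a)e^{i\theta}+ae^{2i\theta},\ ae^{i\theta}/4)$, $0\le a\le1$, form a smooth isotopy of embedded circles. An isotopy of a compact submanifold extends to a compactly supported ambient isotopy \cite[Ch.~8, Theorem~1.3]{Hirsch}; we apply this in the interior of $B$. The final curve lies in the interior of $T$. Precede this isotopy by one that fixes $O$ and shrinks $T$ into a small enough neighborhood of $O$. The resulting diffeomorphism $\phi$ maps $T$ into its interior. The angle $\arg\phi(z)-2\arg z$ vanishes on $O$, and $T$ deformation retracts onto $O$, so this angle has a continuous real lift $\omega$ on $T$. Run the combined isotopy over $0\le t\le1$, at rest near both ends, and extend its velocity $\xi$ periodically. Then $z_{j+1}=\phi(z_j)$, which gives \eqref{eq:double}.

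Choose a smooth $G:\Cx^2\to[-1,1]$ that equals $-1$ on $T$ and $1$ outside $\phi^{-1}(\operatorname{int}T)$. Put $G_j=G(z_j(p))$. If $G_j<1$, then $z_i\in T$ and $G_i=-1$ for all $i>j$. So the sequence $G_j$ is nonincreasing, and two consecutive terms can agree only at the values $\pm1$. Let $b$ be a smooth probability density that is positive exactly on $(-1,1)$, and define
\[
H(p)=\int b(u-t)\,G_{\lceil u\rceil}\,du,\qquad W=8H_+^2 .
\]
The function $H$ is smooth and periodic. It equals $1$ for $z\notin B$, and $-1$ on the forward trajectories of $\{0\}\times T$. This proves (a). If $H(p)\le0$, then $G_j<1$ for some $j<t+2$, which completes (c).

Each $G_j$ is constant along trajectories, so $XH=\sum_jb(j-t)(G_{j+1}-G_j)\le0$. Equality forces $H=\pm1$. By compactness, $XH\le-c$ where $0\le H\le1/2$. This proves (b).
\end{proof}

From now on $X$ and $W$ are fixed, so their bounds are absolute constants.

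\subsection{The horn}

We compress $\Kc$ toward a point, fitting about $\Lambda^2$ periods into each halving of the scale. An auxiliary curve keeps these periods apart. Call a smooth curve $\zeta:\R\to\Cx^m$ \emph{$(\Lambda,R)$-admissible} if $3\le R\le\Lambda/16$, $\|\zeta\|^2+9\le R^2$, $\|\zeta'\|\le2$, $\|\zeta''\|\le2$, and
\[
\|\zeta(t)-\zeta(t')\|\ge\tfrac13\min\{1,|t-t'|\}\qquad\text{whenever }|t-t'|\le32R\Lambda .
\]
Lemma~\ref{le:curves} supplies such curves. Fix one. For $p=(t,z)$ in $\Mc=[0,\infty)\times B$, put
\[
\lambda=e^{-t/\Lambda^2},\qquad \iota=(z,\zeta(t)),\qquad
\gamma(p)=\bigl(\lambda,\ R\lambda/\Lambda,\ \lambda\iota/\Lambda\bigr)\in\R^{6+2m}.
\]
Then $\|\iota\|\le R$, and
\begin{equation}\label{eq:sep}
\|\iota(p)-\iota(p')\|\ge\tfrac13\min\{1,\|p-p'\|\}\qquad\text{whenever }|t-t'|\le32R\Lambda .
\end{equation}
The \emph{horn} is the compact set $\Gamma=\gamma(\Kc\cap\Mc)\cup\{0\}$.

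Write points of $\R^{6+2m}$ as $x=(s,Rr,y)$, and put $\sigma=s/\Lambda$. For a small absolute constant $\kappa>0$, define
\begin{align}
a(\sigma,r)&=\tfrac14\sigma^2-\tfrac12r|r|+(r-\sigma/2)_+^2,\nonumber\\
E_p(x)&=\tfrac12(s-\lambda)^2+\tfrac12\|y-r\iota\|^2+\tfrac\kappa2r^2W(p)+\kappa\,a(\sigma,r).\label{eq:Ep}
\end{align}
The function $a$ is nonnegative and vanishes exactly where $r=\sigma\ge0$. The function $E_p$ depends on $p$ through the triple $(\lambda,\iota,W)$. We make the index set compact by taking the closure of these triples, which adds only triples with $\lambda=0$. Because $\|\iota\|\le R$, there is an absolute constant $c_1>0$ such that each $c_1E_p$ has a $\frac12$-Lipschitz gradient. The envelope $\Phi=\min_pc_1E_p$ has zero set $\Gamma$, and
\begin{equation}\label{eq:quad}
\Phi(x)\le\tfrac14\dist(x,\Gamma)^2 .
\end{equation}

\begin{lemma}[Error bound for the horn]\label{le:horn}
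If $\kappa$ is small enough, then $\dist(x,\Gamma)\le C\Lambda R^2\|G\|$ for all $x$ and all $G\in\partial\Phi(x)$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The role of the amplitude $r$ is to remove the critical points that ties would otherwise create. When two distant parameters $p$ compete, their disagreement pushes $r$ toward zero. There the term $\kappa\sigma^2/4$ pushes $s$ toward the tip, with a slope of order $\sigma/\Lambda$, while the distance to $\Gamma$ is only $O(R\sigma)$.

\subsection{A periodic objective}

An estimator could always choose the tip of a single horn. We prevent this by attaching a lattice of horns to a plane.

Let $o=\gamma(0,0)$. Regard $e\in\Cx$ as a vector along the first complex coordinate of $y$. By Lemma~\ref{le:flow}(a), $\Gamma$ contains the circle of points $\gamma(0,(e,0))=o+e/\Lambda$, $|e|=1$. Let $R_1=CR$ with $C$ large, and let $\Lc=20R_1\Z^2\subset\Cx$. Let $\chi_0$ equal $1$ on $[0,8R_1]$ and $0$ on $[9R_1,\infty)$, and be affine in between. For $v\in\Cx\setminus\Lc$, with nearest lattice point $l$, put
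\[
\varphi(v)=o+\frac{\chi_0(|v-l|)}{\Lambda}\cdot\frac{v-l}{|v-l|}.
\]
Let $\Sigma$ be the closure of the graph of $\varphi$, and define
\[
\Omega=\Sigma\cup(\Lc\times\Gamma),\qquad
\Psi(v,x)=\min\bigl\{\Phi(x)+\tfrac12\dist(v,\Lc)^2,\ \tfrac12\dist((v,x),\Sigma)^2\bigr\}.
\]
This is an envelope with zero set $\Omega$. Its \emph{horn members} are $c_1E_p(x)+\frac12|v-l|^2$ with $l\in\Lc$. Its \emph{sheet members} are the halved squared distances to the points of $\Sigma$.

\begin{lemma}[Error bound for the periodic set]\label{le:attach}
For all $Y\in\R^{8+2m}$ and all $G\in\partial\Psi(Y)$, we have $\dist(Y,\Omega)\le C\Lambda R^2\|G\|$.
\end{lemma}

This is also proved in Appendix~\ref{app:proofs}. The smoothing in Lemma~\ref{le:smooth} now gives the following.

\begin{theorem}[Periodic objective]\label{th:psi}
There is a function $\psi\ge0$ on $\R^{8+2m}$, with a $1$-Lipschitz gradient and zero set $\Omega$, that is $\Lc$-periodic in $v$ and satisfies $\dist(Y,\Omega)\le C\Lambda R^2\|\nabla\psi(Y)\|$ for all $Y$.
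\end{theorem}

\section{From winding numbers to distance bounds}\label{sec:wind}

Triangulate the plane by cutting the unit squares of $\Z^2$ along parallel diagonals. The next result says that a periodic mesh drawn in $\Omega$ has a long edge unless it has very many vertices.

\begin{lemma}[Long edges]\label{le:wind}
Let $J\ge3$ be an integer, and let $Y:\Z^2\to\Omega$ satisfy $Y(i+Jj)=Y(i)-(20R_1j,0)$ for all $i,j\in\Z^2$. Then some edge $\{i,i'\}$ has
\[
\|Y(i)-Y(i')\|\ge c\,\Lambda^{-1}J^{-3/\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Suppose that all these distances are below $\delta=c_*\Lambda^{-1}J^{-3/\Lambda^2}$, where $c_*$ is a small absolute constant. Put $k=\lceil2\log_2J\rceil$. The map $\gamma$ is injective. Say that $\gamma(t,z)$ has \emph{depth} $t$, and that the tip has infinite depth.

\emph{Nearby points have nearby parameters.} Let $\gamma(p)$ have depth at most $k$, so that $\delta\le2c_*\lambda/\Lambda$. A point of $\Gamma$ within $\delta$ of it has the form $\gamma(p')$ with $\lambda'\ge\lambda/2$ and $|t-t'|\le2\Lambda^2\delta/\lambda\le\Lambda$. The last two blocks of $\gamma$ show that $(\lambda/\Lambda)\|\iota-\iota'\|\le2\delta$. By \eqref{eq:sep},
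\begin{equation}\label{eq:close}
\|p-p'\|\le12c_* .
\end{equation}

For an angle-valued function on the vertices of a cycle, define its winding number as $1/2\pi$ times the sum of its increments, each taken with least absolute value. Put $\theta_j=\arg z_j(p)$ wherever $z_j(p)\in T$. By periodicity, the maps $z_j$ are uniformly Lipschitz on $0\le j-t\le5$. Consider vertices at which $\theta_j$ is defined and whose depths satisfy $t\le k$ and $0\le j-t\le4$. By \eqref{eq:close}, for small $c_*$ the increments of $\theta_j$, $\theta_{j+1}$ and $\omega(z_j)$ along edges between such vertices are below $1$ in absolute value. On these vertices, therefore,
\begin{enumerate}
\item[(i)] $\theta_j$ has winding number zero around each triangle;
\item[(ii)] around each cycle, $\theta_{j+1}$ has twice the winding number of $\theta_j$.
\end{enumerate}
For (ii), note that \eqref{eq:double} holds exactly for such small increments, and that the increments of $\omega(z_j)$ sum to zero.

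\emph{The first winding number.} Write $Y=(v,x)$. The triangulation descends to the torus $\R^2/J\Z^2$, where it has $3J^2$ edges. The piecewise affine extension of $v$ maps this torus to $\Cx/\Lc$. It is homotopic to a linear isomorphism, so it has degree $\pm1$. Let $A$ be the set of triangles that have a vertex with $\dist(v,\Lc)\le R_1$. These triangles are mapped into the disk $|v|\le2R_1$ about $0\in\Cx/\Lc$, and the images of the other triangles miss $0$. Hence $\arg v$ has winding number $\pm1$ around the oriented boundary $\partial A$.

At every vertex of $A$ we have $x\in\Gamma$. At the vertices of $\partial A$ we have $|v|>R_1$, so $x=\gamma(0,(v/|v|,0))$ and $\theta_0=\arg v$. By (ii), $\theta_2$ has winding number $\pm4$ around $\partial A$.

\emph{Doubling.} For $0\le j\le k$, let $A_j$ consist of the triangles of $A$ that have a vertex of depth greater than $j$. By \eqref{eq:close}, the vertices of $\partial A_j$ have depth in $[j-1,j]$, and for $j<k$ those of $A_j\setminus A_{j+1}$ have depth in $[j-1,j+1]$. By Lemma~\ref{le:flow}(c), $\theta_{j+2}$ is defined on the former and $\theta_{j+3}$ on the latter. Let $w_j$ be the winding number of $\theta_{j+2}$ around $\partial A_j$.

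All vertices of $A\setminus A_0$ have depth zero, so $w_0=\pm4$ by (i). For $j<k$, rule (ii) shows that $\theta_{j+3}$ winds $2w_j$ times around $\partial A_j$. Rule (i) shows that it winds equally often around $\partial A_{j+1}$. Thus $|w_k|=2^{k+2}\ge4J^2$. But each of the $3J^2$ edges contributes at most $1/2$ to $|w_k|$, a contradiction.
\end{proof}

\section{Lower bounds for stochastic and sample-average approximations}\label{sec:lower}

We now let the data determine a translation of $\Omega$. Translation by a period gives back the same problem, so any assignment of solutions to problems produces a mesh of the kind in Lemma~\ref{le:wind}.

\begin{theorem}[Lower tail bound for every estimator]\label{th:main}
There are positive constants $c_n$ and $\tau_n$, depending only on $n$, and absolute constants $c$ and $C$, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $n\ge18$ is even, $\tau\ge\tau_n$, and $\alpha=c_n\tau^{2-8/(n-10)}$; or
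\item[(b)] $\tau\ge C$, $n\ge C\log\tau$, and $\alpha=c\tau^2$.
\end{enumerate}
Then there are a function $F:\R^n\times\{-2,2\}^4\to\R$, a point $x_0$, and laws $P_\vartheta$ on $\{-2,2\}^4$, indexed by $\vartheta\in(\R/2\pi\Z)^2$, each of which defines a sampled problem that satisfies \eqref{eq:ass} with $g\equiv0$. Let $\Soln_\vartheta$ be its solution set. For every $N$, every $0<\eta\le\tau^{-2}$, every estimator $\tilde x$, and every choice of points $x^*_\vartheta\in\Soln_\vartheta$,
\[
\sup_\vartheta\ \Pr\nolimits_\vartheta(\|\tilde x-x^*_\vartheta\|>\eta)\ge\tfrac14\exp(-N\eta^\alpha).
\]
\end{theorem}

The points $x^*_\vartheta$ may depend on $N$, $\eta$ and the estimator, and no regularity in $\vartheta$ is assumed.

\begin{proof}
Fix a $(\Lambda,R)$-admissible curve in $\Cx^m$. We prove the result with
\begin{equation}\label{eq:params}
n=12+2m,\qquad \tau=C_0\Lambda R^2,\qquad \alpha=\Lambda^2/3,
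\end{equation}
where $C_0$ is a large absolute constant, and choose the curve at the end.

\emph{Part 1 (The problems).} Take $\psi$ from Theorem~\ref{th:psi}. With $\nu=2\pi/(20R_1)$, replace $\psi$ by $\nu^2\psi(\cdot/\nu)$ and $\Omega$ by $\nu\Omega$. The periods become $2\pi$. The Lipschitz constant and the error-bound constant $\tau'=C\Lambda R^2$ do not change. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. For $u\in\Cx^2$, let $\Arg u=(\arg u_1,\arg u_2,0)\in\R^{8+2m}$, and put
\[
\Delta(u,Y)=\chi(|u_1|)\chi(|u_2|)\bigl[\psi(Y-\Arg u)-\psi(Y)\bigr].
\]
Periodicity makes this well defined. For each fixed $x$, the partial gradient $\nabla_v\psi$ vanishes somewhere in each period, so it is bounded by an absolute constant. It follows that $\psi(Y-(\vartheta,0))-\psi(Y)$ is bounded and has a bounded Lipschitz gradient in $(\vartheta,Y)$. Hence $\nabla\Delta$ is bounded by, and Lipschitz with, some absolute constant $C_1\ge1$. Put $A=8C_1$ and
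\[
F((u,Y),Z)=\frac1{6A}\Bigl[\frac A2\|u-Z\|^2+\psi(Y)+\Delta(u,Y)\Bigr].
\]
Under $P_\vartheta$, let $Z\in\{-2,2\}^4$ have independent coordinates and mean $\mu=(e^{i\vartheta_1},e^{i\vartheta_2})$. Each $F(\cdot,Z)$ has a $1$-Lipschitz gradient, and the gradient noise has norm $\|Z-\mu\|/6\le1$. Up to an additive constant, $6A\,\Ex F$ equals
\[
\bar f(u,Y)=\tfrac A2\|u-\mu\|^2+\psi(Y)+\Delta(u,Y).
\]
Since $\psi+\Delta$ is a convex combination of values of $\psi$, we have $\bar f\ge0$, with zero set
\[
\Soln_\vartheta=\{\mu\}\times\bigl(\Omega+(\vartheta,0)\bigr).
\]
Take $x_0=(0,Y_0)$ with $Y_0\in\Omega$. Then $\pi_0=1/6$.

\emph{Part 2 (The error bound).} Put $\delta=\|\nabla\bar f(u,Y)\|$. On the ball $\|u-\mu\|<1/4$ the cutoffs equal $1$, and $\Arg$ has a $2$-Lipschitz branch. There $\|\nabla\psi(Y-\Arg u)\|\le\delta$ and $A\|u-\mu\|\le3\delta$. So the distance to $\Soln_\vartheta$ is at most $3\|u-\mu\|+\tau'\delta\le C\tau'\delta$. Outside this ball,
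\[
\delta\ge A\|u-\mu\|-C_1\ge4C_1\|u-\mu\|\ge C_1,\qquad \|\nabla\psi(Y)\|\le\delta+C_1\le2\delta .
\]
So the distance is at most $\|u-\mu\|+\sqrt2\,\pi+2\tau'\delta\le C\tau'\delta$. Thus \eqref{eq:ass} holds if $C_0$ is large.

\emph{Part 3 (Two problems that are hard to tell apart).} Let $J=\lceil6\eta^{-\alpha/2}\rceil$. For $i\in\Z^2$ and $\vartheta=2\pi i/J$, write $x^*_\vartheta=(\mu,\,Y(i)+(\vartheta,0))$. Then $Y(i)\in\Omega$. Since $x^*_\vartheta$ depends only on $\vartheta$ modulo $2\pi$, we have $Y(i+Jj)=Y(i)-(2\pi j,0)$. The rescaled Lemma~\ref{le:wind} gives an edge with
\[
\|Y(i)-Y(i')\|\ge\frac{c}{\Lambda R}J^{-1/\alpha}\ge\frac{20}\tau\cdot\frac{\sqrt\eta}2\ge10\eta,
\]
provided that $C_0$ is large. The two parameters satisfy $\|\vartheta-\vartheta'\|\le9/J\le2\eta$. So the closed $\eta$-balls about $x^*_\vartheta$ and $x^*_{\vartheta'}$ are disjoint.

The coin probabilities $(2+\mu_l)/4$, $l=1,\dots,4$, lie in $[\frac14,\frac34]$. Bounding the relative entropy of each coin by its $\chi^2$-divergence gives
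\[
\mathrm{KL}(P_\vartheta\,\|\,P_{\vartheta'})\le\tfrac13\|\mu-\mu'\|^2\le27/J^2\le\eta^\alpha .
\]
The two laws of $\tilde x$ therefore have relative entropy at most $N\eta^\alpha$. Apply Theorem~\ref{th:BH} to the event $\|\tilde x-x^*_\vartheta\|>\eta$.

\emph{Part 4 (Choice of the curve).} In case (a), use Lemma~\ref{le:curves}(a) with $m=(n-12)/2\ge3$. Then \eqref{eq:params} reads $\tau=C_0\sqrt m\,b^{m+1}/16$, which determines an allowed $b$ for all large $\tau$. This gives $\alpha=c_n\tau^{2(m-1)/(m+1)}=c_n\tau^{2-8/(n-10)}$. In case (b), use Lemma~\ref{le:curves}(b) with $\Lambda=\tau/(16C_0)$. Fill any remaining dimensions with variables $w$, start them at zero, and add $\frac12\|w\|^2$ to $F$.
\end{proof}

The same family limits reproducibility, measured as in \cite{Ahn} by the mean squared distance between two runs.

\begin{corollary}[Two independent runs]\label{co:runs}
In the setting of Theorem~\ref{th:main}, let $\tilde x$ and $\tilde x'$ be independent runs of an estimator, and let $0<6\eta\le\tau^{-2}$. If, for all $\vartheta$,
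\[
\Ex\dist(\tilde x,\Soln_\vartheta)^2\le\eta^2\qquad\text{and}\qquad\Ex\|\tilde x-\tilde x'\|^2\le\eta^2,
\]
then $N\ge\frac12(6\eta)^{-\alpha}$.
\end{corollary}

\begin{proof}
For each $\vartheta$, some realization $x'$ of $\tilde x'$ satisfies $\Ex\|\tilde x-x'\|^2+\dist(x',\Soln_\vartheta)^2\le2\eta^2$. Let $x^*_\vartheta$ be a solution nearest to $x'$. Then $\Ex\|\tilde x-x^*_\vartheta\|^2\le4\eta^2$, so $\Pr_\vartheta(\|\tilde x-x^*_\vartheta\|>6\eta)\le1/9$. Theorem~\ref{th:main} gives $N(6\eta)^\alpha\ge\log(9/4)$.
\end{proof}

On this family the first condition alone needs only $O(\eta^{-2})$ samples, since it suffices to estimate $\mu$. The remaining cost comes from settling on one solution.

Together, Corollary~\ref{co:upper} and Theorem~\ref{th:main}(b) show that for large $\tau$ the best exponent has order $\tau^2$ once $n\ge C\log\tau$, and that \eqref{eq:iter} attains this order. For fixed even $n\ge18$, a factor of order $\tau^{8/(n-10)}$ separates the two bounds. We do not know the least dimension in which the best exponent is unbounded in $\tau$. The construction uses a nonconvex objective with an unbounded solution set, and the lower bound does not apply to runs that share a random seed, as they do in \cite{ILPS}.

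\appendix

\section{Proofs of Lemmas~\ref{le:horn} and~\ref{le:attach}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{le:horn}]
We omit the factor $c_1$. Fix $x=(s,Rr,y)$, and put $\ell=\sigma/\Lambda=s/\Lambda^2$. The active indices are the minimizers of
\[
Q=(s-\lambda)^2+\|y-r\iota\|^2+\kappa r^2W .
\]
The vector $G$ is the average of $\nabla E_p(x)$ under a finitely supported probability measure on these indices. Denote averages by bars, and put $V=\overline{\|\iota-\bar\iota\|^2}$ and $\delta=\|G\|$. The partial derivatives of $a$ are
\[
a_\sigma=\min\{\sigma/2,\ \sigma-r\},\qquad a_r=-|r|+(2r-\sigma)_+ .
\]
The average of $\partial E_p/\partial r$ is $rV-\langle y-r\bar\iota,\bar\iota\rangle+\kappa r\bar W+\kappa a_r$, and its absolute value is at most $R\delta$. The three blocks of $G$ therefore give
\begin{subequations}
\begin{align}
|s-\bar\lambda+\kappa a_\sigma/\Lambda|&\le\delta,\label{eq:Gs}\\
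\|y-r\bar\iota\|&\le\delta,\label{eq:Gy}\\
|r(V+\kappa\bar W)+\kappa a_r|&\le2R\delta.\label{eq:Gr}
\end{align}
\end{subequations}
We choose $\kappa$ first, and then a constant $0<\epsilon\le\kappa^2$. In Steps 1--4, the constants $c$ and $C$ do not depend on either.

\emph{Step 1 (Large gradients).} If $|r|\ge2|\sigma|$, then $a_r$ has the sign of $r$ and $|a_r|\ge|r|/2$. So \eqref{eq:Gr} gives
\begin{equation}\label{eq:rbd}
|r|\le\max\{2|\sigma|,\ 4R\delta/\kappa\}.
\end{equation}
By Lemma~\ref{le:flow}(a), $\Gamma$ has a point with first coordinate $\bar\lambda\in[0,1]$. Its other coordinates have norm at most $2R\bar\lambda/\Lambda$. Using \eqref{eq:Gs}, \eqref{eq:Gy} and $|a_\sigma|\le|\sigma|+|r|$, we get $\dist(x,\Gamma)\le C(R|\sigma|+R^2\delta/\kappa)$. This proves the lemma if $R\delta\ge\epsilon|\ell|$. Assume from now on that
\begin{equation}\label{eq:small}
R\delta<\epsilon|\ell| .
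\end{equation}
Then \eqref{eq:rbd} and \eqref{eq:Gs} give $|r|\le2|\sigma|$ and $|s-\bar\lambda|\le4\kappa|\ell|$. Since $\bar\lambda\ge0$ and $s\ne0$, both $s$ and $\bar\lambda$ are positive.

\emph{Step 2 (Localization).} At any $p\in\Mc$ with $\lambda=\bar\lambda$,
\[
Q\le\ell^2+(\delta+2R|r|)^2+8\kappa r^2\le36R^2\sigma^2 .
\]
Every active index thus has $|\lambda-s|\le6R\sigma\le s/2$. In particular it comes from a point of $\Mc$. Any two active points satisfy $|t-t'|\le24R\Lambda$, so \eqref{eq:sep} applies to them.

Forward trajectories of $X$ stay in $\Mc$, so $XQ\ge0$ at each active point. We have $X\lambda=-\lambda/\Lambda^2$, $(\lambda-s)\lambda\ge(\lambda-s)s$, and $\|X\iota\|\le C$. Hence each active point satisfies
\begin{equation}\label{eq:VI}
\ell(\lambda-s)\le C|r|\,\|y-r\iota\|+\tfrac\kappa2r^2\,XW .
\end{equation}

\emph{Step 3 (The amplitude is not small).} Suppose that $|r|\le\sqrt\kappa\,\ell$. Then $a_\sigma=\sigma/2$ and $|a_r|=|r|$. From \eqref{eq:Gs} we get $\bar\lambda-s\ge\kappa\ell/4$. From \eqref{eq:Gr} we get $r^2V\le3\kappa^2\ell^2$, so the average of $\|y-r\iota\|^2$ is at most $\delta^2+r^2V\le4\kappa^2\ell^2$. Averaging \eqref{eq:VI} gives $\kappa\ell^2/4\le C\kappa^{3/2}\ell^2$, which is false for small $\kappa$.

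Thus $|r|>\sqrt\kappa\,\ell$, and \eqref{eq:Gr} gives $|V+\kappa\bar W+\kappa a_r/r|\le\kappa/2$. This excludes $r<0$, where $a_r/r=1$. For $r>0$ we have $a_r/r\ge-1$. In summary,
\begin{equation}\label{eq:summary}
r>\sqrt\kappa\,\ell,\qquad V\le2\kappa,\qquad\bar W\le2,\qquad\delta\le\kappa r,\qquad|s-\bar\lambda|\le4\sqrt\kappa\,r .
\end{equation}

\emph{Step 4 (The active point is unique).} Let $I$ be the set of points in the support with $\|\iota-\bar\iota\|^2\le20\kappa$. It has probability at least $9/10$ and, by \eqref{eq:sep}, diameter at most $C\sqrt\kappa$. So $\|y-r\iota\|\le C\sqrt\kappa\,r$ on its convex hull, which lies in $\Mc$. Let $V_\lambda$ be the variance of $\lambda$, and let $\lambda^*$ be its conditional mean on $I$. The Cauchy--Schwarz inequality, applied on the complement of $I$, gives
\[
(\lambda^*-\bar\lambda)^2\le\frac{1/10}{(9/10)^2}V_\lambda\le\frac{V_\lambda}8 .
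\]
Some $p^*$ in the convex hull of $I$ has $\lambda(p^*)=\lambda^*$. By \eqref{eq:summary},
\[
V_\lambda\le\bar Q=\min Q\le Q(p^*)\le\tfrac14V_\lambda+C\kappa r^2 .
\]
Hence $\min Q\le C\kappa r^2$. So every active point has $\|y-r\iota\|\le C\sqrt\kappa\,r$, and any two lie within $C\sqrt\kappa$ of each other.

On the segment between two active points, the bound on $\|y-r\iota\|$ persists with a larger $C$, and $\lambda\ge s/2$. The term $(s-\lambda)^2$ is convex there, because its second derivative in $t$ is $2\lambda(2\lambda-s)/\Lambda^4$. Since $\|\zeta'\|\ge1/3$, the second derivative of $\|y-r\iota\|^2$ in a unit direction is at least $(2/9-C\sqrt\kappa)r^2$. The term $\kappa r^2W$ has a $C\kappa r^2$-Lipschitz gradient. For small $\kappa$, then, $Q$ is strictly convex on the segment. So there is only one active point $p$.

\emph{Step 5 (Distance to the horn).} Fix $\kappa$; constants may now depend on it, but not on $\epsilon$. We have $V=0$, $W(p)\le2$ and $\|y-r\iota\|\le\delta$. If $r\le\sigma$, then $a_\sigma\ge0$. If $r>\sigma$, then \eqref{eq:Gr} gives $-\kappa a_\sigma=\kappa a_r\le2R\delta$. In both cases \eqref{eq:Gs} gives $\lambda-s\ge-2\delta$. Insert this and Lemma~\ref{le:flow}(b) into \eqref{eq:VI}, and use $\ell\le Cr$, to obtain
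\begin{equation}\label{eq:W}
r\sqrt{W(p)}\le C\delta .
\end{equation}
Now \eqref{eq:Gr} gives $|a_r|\le CR\delta$. If $r\le\sigma/2$, then $\sqrt\kappa\,\ell<r=|a_r|\le C\epsilon\ell$ by \eqref{eq:small}; choose $\epsilon$ so that this is impossible. Therefore $r>\sigma/2$, and $|r-\sigma|=|a_r|=|a_\sigma|\le CR\delta$. By \eqref{eq:Gs}, $|s-\lambda|\le C\delta$. Together these bounds give $\|x-\gamma(p)\|\le CR^2\delta$.

Finally, Lemma~\ref{le:flow}(b) provides $p'\in\Kc\cap\Mc$ with $t'\ge t$ and $\|p-p'\|\le C\sqrt{W(p)}$. The map $\gamma$ is $C\sigma$-Lipschitz on $[t,\infty)\times B$. By \eqref{eq:W}, $\|\gamma(p)-\gamma(p')\|\le C\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:attach}]
Write $Y=(v,x)$ and $d=\dist(Y,\Sigma)$. Since $\|\varphi\|\le2$, we have $d\le\|x\|+2$.

\emph{Case 1: $\|x\|\ge R_1$.} The function $a$ is positively homogeneous of degree two, and $r^2\le C(a+\sigma^2)$. Therefore
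\[
\langle x,\nabla E_p(x)\rangle=s(s-\lambda)+\|y-r\iota\|^2+\kappa r^2W+2\kappa a\ge c\|x\|^2/R^2-1 .
\]
If $R_1/R$ is a large enough constant, the gradient of every member of $\Psi$, of either kind, has inner product at least $c\|x\|^2/R^2$ with $(0,x)$. So $d\le CR^2\|G\|$.

In the remaining cases $\|x\|<R_1$, and so $d\le2R_1$.

\emph{Case 2: $\dist(v,\Lc)\ge5R_1$.} Only sheet members are active. Put $w=x-\varphi(v)$. Each nearest point $(v',\varphi(v'))$ has $|v'-v|\le d\le\|w\|$, and $\varphi$ is $\frac14$-Lipschitz within $2R_1$ of $v$. So $\langle x-\varphi(v'),w\rangle\ge\frac34\|w\|^2$, and $\|G\|\ge\frac34d$.

\emph{Case 3: $\dist(v,\Lc)<5R_1$.} By periodicity, assume that $|v|<5R_1$. The active horn members have $l=0$. If no sheet member is active, then $G\in\{v\}\times\partial\Phi(x)$, and Lemma~\ref{le:horn} applies. So suppose that a sheet member is active and that $d>0$. We show that $d\le24\|G\|$.

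For $|v'|\le8R_1$, the set $\Sigma$ agrees with $\{(\varrho e,\ o+e/\Lambda):\varrho\ge0,\ |e|=1\}$. The points nearest to $Y$ are therefore $(\langle v,e\rangle_+e,\ o+e/\Lambda)$, where the unit vector $e$ minimizes
\begin{equation}\label{eq:circ}
\|x-o-e/\Lambda\|^2+|v|^2-\langle v,e\rangle_+^2 .
\end{equation}
The minimum value is $d^2\le2\Phi(x)+|v|^2$. By \eqref{eq:quad}, each minimizer satisfies
\begin{equation}\label{eq:near}
\|x-o-e/\Lambda\|^2\le2\langle v,e\rangle_+^2,\qquad\text{and so}\qquad d\le\sqrt2\,|v| .
\end{equation}

Write $G=\theta G'+(1-\theta)G''$, where $0\le\theta\le1$, and $G'$ and $G''$ are averages of active horn and sheet gradients. Use bars for the average that defines $G''$. The $v$-block of $G'$ is $v$, and that of $G''$ satisfies
\begin{equation}\label{eq:rad}
\langle G''_v,v\rangle=|v|^2-\overline{\langle v,e\rangle_+^2}\ge0 .
\end{equation}
So $\theta|v|\le\|G\|$. Each active member is nonnegative, has a $1$-Lipschitz gradient, and has value $d^2/2$ at $Y$. Its gradient therefore has norm at most $d$. Hence $\|G''\|\le\|G\|+2\theta d\le4\|G\|$. It remains to prove that $d\le6\|G''\|$.

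Let $w=(w_1,w_2)$ be the component of $x-o$ in the plane of the vectors $e$. Rotate this plane and the $v$-plane together so that $v=(|v|,0)$. Suppose first that $w_1\ge0$. A minimizer with $e_1<0$ would give $w=e/\Lambda$ by \eqref{eq:near}, which is impossible. On the half circle $e_1\ge0$, the expression \eqref{eq:circ} equals a constant plus
\[
|v|^2e_2^2-\frac2\Lambda\Bigl(w_1\sqrt{1-e_2^2}+w_2e_2\Bigr).
\]
This is strictly convex in $e_2$. So the nearest point is unique, and $\|G''\|=d$.

Now let $w_1<0$. If $\overline{(e_1)_+^2}\le3/4$, then \eqref{eq:rad} and \eqref{eq:near} give $\|G''\|\ge|v|/4\ge d/6$. Otherwise $\bar e_1\ge1/2$, because $e_1\ge2(e_1)_+^2-1$. Then $\|G''\|\ge|w_1-\bar e_1/\Lambda|\ge1/(2\Lambda)$, and
\[
d\le\|x-\varphi(v)\|\le\|x-o-\bar e/\Lambda\|+2/\Lambda\le5\|G''\| .\qedhere
\]
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Admissible curves]\label{le:curves}\leavevmode
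\begin{enumerate}
\item[(a)] Let $m\ge3$ be an integer, and let $b\ge2$ satisfy $b^{m-2}\ge2048m$. There is an admissible curve in $\Cx^m$ with $R=2b\sqrt m$ and $\Lambda=b^{m-1}/(64\sqrt m)$.
\item[(b)] For each $\Lambda\ge64$ there is an admissible curve with $R=4$ and $m\le C\log\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\zeta(t)=(b\,e^{it/b^j})_{j=1}^m$. The bounds on $R$, $\zeta$, $\zeta'$ and $\zeta''$ are immediate, and $32R\Lambda=b^m$. Given $u=|t-t'|\le b^m$, let $j\ge1$ be least with $u\le b^j$. The $j$th coordinates differ by at least $\frac12ub^{1-j}\ge\frac12\min\{1,u\}$.

(b) Take $\zeta(t)=m^{-1/2}(e^{i\omega_jt})_{j=1}^m$, with $m$ even and $\omega_j\in[0,1]$. Set half of the frequencies to $1$; these give the separation for $u\le4$. Draw the other half independently and uniformly. For $u\ge4$ we have $\Ex\cos(\omega_ju)\le1/4$. By Hoeffding's inequality, the average of these $m/2$ cosines exceeds $1/2$ with probability at most $e^{-m/64}$. For $m$ of order $\log\Lambda$, some draw keeps the average at most $1/2$ on a $\frac14$-net of $[4,128\Lambda]$. The average is $1$-Lipschitz in $u$, so it is at most $3/4$ on the whole interval. There $\|\zeta(t)-\zeta(t')\|^2\ge1/4$.
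\end{proof}

The next result uses the sup-convolution of \cite{LL}.

\begin{lemma}[Smoothing]\label{le:smooth}
Let $\Psi$ be an envelope with nonempty zero set $\Omega$, and suppose that $\dist(Y,\Omega)\le\tau'\|G\|$ for all $Y$ and all $G\in\partial\Psi(Y)$. Then there is a function $\psi\ge0$ with the same zero set, invariant under every translation that preserves $\Psi$, such that $\nabla\psi$ is $1$-Lipschitz and $\dist(Y,\Omega)\le(6\tau'+3)\|\nabla\psi(Y)\|$.
\end{lemma}

\begin{proof}
The function $H=\|\cdot\|^2-\Psi$ is a maximum of $1$-strongly convex functions. Its conjugate $H^*$ therefore has a $1$-Lipschitz gradient. Put
\[
\psi_0(Y)=\max_{Y'}\{\Psi(Y')-\|Y'-Y\|^2\}=H^*(2Y)-\|Y\|^2 .
\]
The maximizer is $Y'=\nabla H^*(2Y)$, and $\nabla\psi_0(Y)=2(Y'-Y)$ is $6$-Lipschitz. By Danskin's theorem, the convex subdifferential of $H$ at $Y'$ is $2Y'-\partial\Psi(Y')$. It contains $2Y$, so $\nabla\psi_0(Y)\in\partial\Psi(Y')$. Hence $\dist(Y,\Omega)\le(\tau'+\frac12)\|\nabla\psi_0(Y)\|$. Clearly $\psi_0\ge\Psi\ge0$. If $Y\in\Omega$, then $\Psi(Y')\le\frac12\|Y'-Y\|^2$ for all $Y'$, so $\psi_0(Y)=0$. Take $\psi=\psi_0/6$.
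\end{proof}

\begin{theorem}[Pinelis {\cite[Theorem~3.5]{Pinelis}}]\label{th:pinelis}
If $S_m$ is the average of $m$ independent mean-zero random vectors in $\R^n$, each of norm at most $1$, then $\Pr(\|S_m\|\ge t)\le2\exp(-mt^2/2)$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Bretagnolle and Huber; see {\cite[Lemma~2.6]{Tsybakov}}]\label{th:BH}
For probability measures $P$ and $P'$ and any event $A$,
\[
P(A)+P'(A^c)\ge\tfrac12\exp\bigl(-\mathrm{KL}(P\,\|\,P')\bigr).
\]
\end{theorem}

\end{document}
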